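# Finite-sample Confidence Bands for $(S,s)$ Inventory Policies with Dependent and Censored Demand: A Cube-root Law

Claude

*Autonomous unpublished manuscript*

How precisely do $n$ past selling seasons determine the levels of a $T$-period inventory policy with setup costs, when demand is dependent within a season and only sales are recorded? We study the best $(S_t,s_t)_{t=1}^T$ policy whose levels lie between zero and the historical stocking level, and construct a band that covers all of its levels simultaneously in finite samples. Coverage requires only a known lower bound on the conditional probability of a stock-out.

Suppose also that the conditional densities are Lipschitz and bounded above and below, and that the optimum is interior with quadratic growth. For $\log T\le n^{1/7}$, the band then has width of order $(\log T/n)^{1/3}$. At every such law, including independent ones, no valid band is narrower in order. If independence is known and the dynamic program is nondegenerate, width $(\log T/n)^{1/2}$ is attainable. A cube-root lower bound also holds for the first order-up-to level of the optimal history-dependent policy, already for Markov demand.

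*Key words:* inventory management; dependent demand; demand censoring; confidence bands; cube-root rates

## 1. Introduction

Ban (2020) asked what finite-sample precision a decision-maker (DM) can attach to an $(S_t,s_t)_{t=1}^T$ policy estimated from past selling seasons. She gave asymptotic intervals of length $n^{-1/2}$ for a fixed horizon and independent periods. She named dependence across periods as a key direction for further work, and proposed to approach it through central limit theorems and M-estimation.

We take up both the finite-sample question and the dependence question:

- **(Q1)** How accurately can all the levels be estimated from censored seasons with unknown dependence, when there may be far more periods than seasons?
- **(Q2)** How narrow can a confidence band with guaranteed coverage be?

Under the regularity conditions of Sec. 2, and for $\log T\le n^{1/7}$, the answer to both is $(\log T/n)^{1/3}$. In particular, no root-$n$ approximation holds uniformly near any regular law once dependence is allowed.

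The setup cost explains the exponent. Moving a reorder point by $w$ changes a decision only in seasons whose stock lands within $w$ of it. In those seasons the realized cost changes by order one, while its mean changes by order $w$. Under independence, every season helps to estimate this mean. Under dependence, only about $nw$ seasons do. The signal $w$ meets the noise $(nw)^{-1/2}$ at $w=n^{-1/3}$.

The main difficulty is the horizon. There are $2T-1$ levels, the empirical cost is discontinuous and nonconvex, and a small cost per period says little about any one level. We use the fact that a censored observation resets all candidate policies at once. The cost then splits into local terms, however long the memory of demand.

### 1.1. Summary of main contributions

First, we give a band with finite-sample coverage under any dependence, provided stock-outs have a known minimum conditional probability. At regular laws, the band and its point estimate are accurate in every coordinate, with only logarithmic dependence on $T$ (Theorems 1 and 2).

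Second, we prove a matching lower bound at each regular law (Theorem 3). For nondegenerate independent demand, knowing the independence restores the square-root rate (Theorem 4). Allowing the policy to use the demand history does not restore it (Theorem 5).

Third, at regular laws the excess cost is quadratic in the error of the levels. For fixed $T$ it is of order $n^{-2/3}$, and this order is locally optimal (Corollary 1).

### 1.2. Literature review

Scarf (1960) proved that $(S,s)$ policies are optimal for independent demand. Zhang et al. (2025) completed the asymptotic analysis of Ban (2020) by accounting for error propagation between periods. Their treatment of dependent demand assumes zero setup cost. Levi et al. (2007), Qin et al. (2026) and Han et al. (2026) give sample bounds for the cost of learned base-stock policies, the last two with censoring.

Under dependence the optimal levels vary with the state of demand (Sethi and Cheng 1997). Our main target is the best policy in a fixed class, as in Xie et al. (2026). They obtain root-$n$ cost bounds under arbitrary dependence for stationary $(S,s)$ policies and, without setup costs, for nonstationary base-stock policies. Hao et al. (2026) tune one stationary pair $(S,s)$ on an uncensored Markov record. The exponents $1/3$ and $2/3$ appear in their convergence bounds for a finite-difference algorithm. We know of no earlier confidence band, or lower bound on its width, for $(S,s)$ levels under dependent demand.

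Several ingredients are borrowed.

- The discontinuity of realized $(S,s)$ costs is familiar from simulation (Fu 1994), and Yuan et al. (2021) replay $(S,s)$ policies on censored sales.
- Cube-root rates for discontinuous criteria in fixed dimension are due to Kim and Pollard (1990).
- Confidence sets that compare candidates with a pilot on held-out data are studied by Robins and van der Vaart (2006) and Takatsu and Kuchibhotla (2025). We make the comparison on every time window.
- We analyze these comparisons with a local energy argument of the kind used in the calculus of variations (Giaquinta 1983).
- Lower bounds on interval length at a fixed law follow the approach of Low (1997).

### 1.3. Preliminaries

A *window* is a nonempty set of consecutive periods. We write $Pf$ for an expectation and $P_nf$ for an average over $n$ seasons. Throughout, $n,T\ge2$ and $\delta\in(0,1)$. Unless stated otherwise, constants $c,C>0$ and $\rho\in(0,1)$ depend only on the numbers $\gamma,\kappa$ of Sec. 2.3, and may change between occurrences. Proofs are in the Electronic Companion.

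## 2. The Model

### 2.1. The inventory problem

The demands $D_1,\dots,D_T$ are nonnegative, with finite means and an unknown joint law. Holding, shortage and setup costs are scaled so that $h_t,b_t,K_t\in(0,1]$. There is no lead time, discounting or unit ordering cost. Put $\lambda_t(x)=h_tx^++b_t(-x)^+$.

We measure stock in units of the historical stocking level and consider the policies
$$\Theta=\{\theta=(S_t,s_t)_{t=1}^T:\ 0\le s_t\le S_t\le1,\ s_1=0\}.$$
The initial stock is $I_1=0$. If $I_t\le s_t$, the DM orders up to $y_t=S_t$; otherwise $y_t=I_t$. She pays $K_t\mathbb I(I_t\le s_t)+\lambda_t(y_t-D_t)$, and $I_{t+1}=y_t-D_t$.

We write $|\theta_t|=\max(|S_t|,|s_t|)$, $\|\theta\|_J=\max_{t\in J}|\theta_t|$ and $\|\theta\|=\max_t|\theta_t|$.

### 2.2. The available data

The DM sees $2n$ iid seasons of sales $Z_t=\min(D_t,1)$. Uncensored seasons, and seasons with more stock, can be truncated to this form. We call $\{Z_t=1\}$ a *stock-out* and set $Z_0=1$.

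Let $\ell_t(\theta)\in[0,2]$ be the cost in period $t$ when $\theta$ is run on $Z$ in place of $D$. Put $\ell=\sum_t\ell_t$ and $R(\theta)=P\ell(\theta)$.

Every policy in $\Theta$ orders after a stock-out, so the levels $y_t$ are the same on $D$ and on $Z$. The true cost therefore equals $\ell(\theta)+\sum_tb_t(D_t-1)^+$, and the last sum does not involve $\theta$. Our target is a minimizer $\theta^*$ of $R$ over $\Theta$.

### 2.3. Problem assumptions

1. *Stock-outs.* For a known $\gamma\in(0,1)$ and all $t$, $\ \mathbb P(Z_t=1\mid Z_1,\dots,Z_{t-1})\ge\gamma$.

2. *Smoothness.* Given the earlier sales, $Z_t$ has a density $p_t(z\mid z_1,\dots,z_{t-1})\in[\kappa,1/\kappa]$ with respect to Lebesgue measure on $[0,1)$ plus a unit mass at $1$. It is $(1/\kappa)$-Lipschitz in each argument on $[0,1)$.

3. *Identifiability.* Wherever the terms are defined,
$$h_t,\ \ b_t,\ \ K_t,\ \ s^*_{t+1},\ \ S_t^*-s_t^*,\ \ S_t^*-s_{t+1}^*,\ \ 1-S_t^*\ \ge\ \kappa, \tag{1}$$
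and
$$R(\theta)-R(\theta^*)\ge\kappa\sum_t|\theta_t-\theta_t^*|^2\qquad(\theta\in\Theta). \tag{2}$$

A law is *regular* if all three assumptions hold. Coverage uses only Assumption 1. Assumption 2 requires no decay of dependence; for example, it allows a latent factor that shifts the whole season. Condition (1) says that the optimum is interior and that an order may last for more than one period.

For independent demands, define $V_{T+1}=0$ and
$$G_t(y)=\mathbb E[\lambda_t(y-D_t)+V_{t+1}(y-D_t)],\qquad V_t(x)=\min\Big\{G_t(x),\,K_t+\inf_{y\ge x}G_t(y)\Big\}.$$
We say that $\theta$ *solves the dynamic program* if each $S_t$ minimizes $G_t$ and, for $t\ge2$,
$$G_t(s_t)=K_t+G_t(S_t),\qquad V_t(x)=G_t(\max\{x,s_t\}).$$
These are Scarf's levels. Requiring them to lie in $\Theta$ corresponds to the range restriction and Condition (c1) of Ban (2020).

**Condition (I).** Demands are independent, Assumptions 1 and 2 hold, and some $\theta^*\in\Theta$ satisfying (1) solves the dynamic program. Moreover,
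$$G_t(y)-G_t(S_t^*)\ge\kappa\min\{(y-S_t^*)^2,1\}\quad(y\in\mathbb R),$$
$$|G_t(y)-G_t(s_t^*)|\ge\kappa|y-s_t^*|\quad(0\le y\le S_t^*,\ t\ge2).$$

**PROPOSITION 1 (Regular laws).**

*(a) Condition (I) implies (2), with a constant depending only on $\gamma,\kappa$. Condition (I) holds for every $T$, with the same constants, for iid demands uniform on $[0,2]$ and $(h_t,b_t,K_t)=(1,1/3,1/150)$.*

*(b) Fix $T$ and any joint law satisfying Assumption 2. For Lebesgue-almost every cost vector, every minimizer for which the quantities in (1) are positive satisfies (2) with some positive constant.*

The constant in (b) may depend on $T$. For a general dependent law, a value of $\kappa$ that is uniform in $T$ remains an assumption.

## 3. Estimation of $(S_t,s_t)_{t=1}^T$

A *grid policy* is an element of $\Theta$ whose levels are multiples of $1/n$. Its *backtest cost* is $P_n\ell(\theta)$ on the first $n$ seasons. It is *$q$-stable* if no change to another grid policy within one window of length at most $q$ lowers this cost by more than $1/n$. A minimizer over the grid is $q$-stable for every $q$. Put
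$$\Lambda=\log\frac{4T^2}{\delta},\qquad \varepsilon=\Big(\frac\Lambda n\Big)^{1/3}+\Big(\frac{\log^3(4nT/\delta)}{n}\Big)^{1/2}. \tag{3}$$

**THEOREM 1 (All levels are estimated accurately).** *There is an integer $q=q(\gamma,\kappa)$ with the following property. Under any regular law, with probability at least $1-\delta/2$, every $q$-stable policy $\tilde\theta$ satisfies $\|\tilde\theta-\theta^*\|\le C\varepsilon$.*

For fixed $\delta$ and $\log T\le n^{1/7}$, the quantity $\varepsilon$ is of order $(\log T/n)^{1/3}$.

Local search reaches a $q$-stable policy after at most $2nT$ improvements, each found among at most $T(n+1)^{2q}$ candidates. For fixed $\gamma,\kappa$, its running time is therefore polynomial in $n$ and $T$.

## 4. Confidence Bands for the Policy

A *band* is a product of intervals, one for each level. Its *width* is the length of its longest interval. To a set of policies we attach the smallest band containing it.

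### 4.1. A band for dependent, censored data

Let $\tilde\theta\in\Theta$ be a pilot computed from the first $n$ seasons. For a candidate $\theta$ and a window $W$, let $\theta^W$ agree with $\tilde\theta$ on $W$ and with $\theta$ elsewhere. Put
$$X_{\theta,W}=\ell(\theta)-\ell(\theta^W).$$
Let $P_nX_{\theta,W}$ and $\hat\sigma^2_{\theta,W}$ be its sample mean and unbiased sample variance on the last $n$ seasons. With $m=\lceil\gamma^{-1}\log(4nT/\delta)\rceil$, define
$$\mathcal C=\Big\{\theta\in\Theta:\ P_nX_{\theta,W}\le\hat\sigma_{\theta,W}\sqrt{\frac{2\Lambda}n}+\frac{10(|W|+m)\Lambda}{n-1}\ \text{ for every window }W\Big\}. \tag{4}$$
Thus a candidate is rejected when substituting the pilot on some window improves it significantly. The set always contains $\tilde\theta$.

**THEOREM 2 (Coverage and width).**

*(a) Under Assumption 1 alone, for any pilot and each minimizer $\theta^*$ of $R$, we have $\mathbb P(\theta^*\in\mathcal C)\ge1-\delta$. If $m$ is replaced by $T$ in (4), this holds for every joint law.*

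*(b) Suppose the law is regular and the pilot is as in Theorem 1. With probability at least $1-\delta$,*
$$\sup_{\theta\in\mathcal C}\|\theta-\theta^*\|\le C\varepsilon.$$
*If $m$ is replaced by $T$, the bound is $C(\varepsilon+\sqrt{T\Lambda/n})$.*

With the grid minimizer as pilot, the procedure does not use $\kappa$.

### 4.2. The cube root cannot be improved

**THEOREM 3 (Lower bound at every regular law).** *Let $P$ be regular and $\log T\le n$. There are laws $Q_1,\dots,Q_{T-1}$, satisfying Assumption 1 with the same $\gamma$ and Assumption 2 with a constant depending only on $\gamma,\kappa$, for which the following statements hold.*

*(a) If a band contains a minimizer with probability at least $1-\delta$ under each of $P,Q_1,\dots,Q_{T-1}$, then under $P$*
$$\mathbb P\big(\text{width}\ge c(\log T/n)^{1/3}\big)\ge0.9-2\delta .$$

*(b) For every estimator, under at least one of these $T$ laws, its distance from the set of minimizers is at least $c(\log T/n)^{1/3}$ with probability at least $0.45$.*

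Theorems 2 and 3 determine the optimal width among bands that are valid under Assumption 1, at every regular law, for fixed $\delta<0.45$ and $\log T\le n^{1/7}$. We do not claim that the alternatives $Q_t$ satisfy (2).

### 4.3. A band when independence is known

Consider all independent demand laws whose sales distribution functions are, in every period, uniformly within $\varepsilon_0=\sqrt{\log(2T/\delta)/(4n)}$ of the empirical ones from the $2n$ seasons. Let $\mathcal C^{\rm ind}$ consist of the $\theta\in\Theta$ that solve the dynamic program for at least one such law.

**THEOREM 4 (Square-root width under independence).** *If demands are independent and $\theta^*\in\Theta$ solves the dynamic program, then $\mathbb P(\theta^*\in\mathcal C^{\rm ind})\ge1-\delta$. Under Condition (I), with probability at least $1-\delta$, every $\theta\in\mathcal C^{\rm ind}$ satisfies $\|\theta-\theta^*\|\le C\varepsilon_0$.*

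By Proposition 1, Theorems 3 and 4 both apply to any law satisfying Condition (I). A DM who cannot rule out dependence thus pays the cube root even when demand happens to be independent.

### 4.4. History-dependent policies

The obstruction does not come from restricting attention to $\Theta$. An *unrestricted first level* is an order-up-to level for period 1 that minimizes expected cost when later orders are chosen optimally from the full demand history, with no cap on stock. Under Condition (I) it equals $S_1^*$.

**THEOREM 5 (No root-$n$ rate for the unrestricted optimum).** *Let $P$ satisfy Condition (I). For each $n$ there is a Markov demand law $Q$, satisfying Assumptions 1 and 2 with constants independent of $n$, such that:*

- *the laws of $2n$ uncensored seasons under $P$ and $Q$ are within total variation $0.1$;*
- *every unrestricted first level under $Q$ differs from $S_1^*$ by at least $cn^{-1/3}$.*

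*Here $c$ may also depend on $T$.*

## 5. Implications for the Total Cost

**COROLLARY 1 (Excess cost).** *In the setting of Theorem 2(b), with probability at least $1-\delta$, every policy $\theta$ in the set (4) satisfies*
$$\frac{R(\theta)-R(\theta^*)}{T}\le C\varepsilon^2 .$$
*In the setting of Theorem 3, every $\Theta$-valued estimator has total excess cost at least $c(\log T/n)^{2/3}$, with probability at least $0.45$, under one of the $T$ laws.*

For fixed $T$, both bounds are of order $n^{-2/3}$.

## 6. Conclusion

With setup costs, dependence across periods changes the rate at which an inventory policy can be inferred. At regular laws the optimal simultaneous precision is $(\log T/n)^{1/3}$ for horizons up to $\exp(n^{1/7})$, and censored sales suffice to attain it.

Our constants are not optimized, and they deteriorate when stock-outs are rare. We give an efficient algorithm for the point estimate but not for the endpoints of the band. For the unrestricted optimum we prove only a lower bound.

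# Electronic Companion

Besides Bernstein's inequality, we use three published bounds for iid samples.

**(F1)** (Maurer and Pontil 2009, Theorem 4.) If $X$ takes values in an interval of length $B$, then with probability at least $1-2e^{-x}$,
$$P_nX-PX\le\hat\sigma\sqrt{2x/n}+\frac{7Bx}{3(n-1)}.$$

**(F2)** (van der Vaart and Wellner 1996, Lemma 3.4.2, combined with Bousquet 2002.) Suppose $|f|\le4$ and $Pf^2\le\sigma^2$ on a class $\mathcal F$. Let $\mathcal J=\int_0^{2\sigma}\sqrt{1+\log N_{[\,]}(u,\mathcal F,L_2(P))}\,du$. With probability at least $1-e^{-x}$,
$$\sup_{\mathcal F}|P_nf-Pf|\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2}{\sigma^2n}+\sigma\sqrt{\frac xn}+\frac xn\Big).$$

**(F3)** (Massart 1990.) An empirical distribution function from $N$ observations has uniform error above $u$ with probability at most $2e^{-2Nu^2}$.

## Appendix A: Proofs of results in Section 3

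### A.1. Splitting the cost at stock-outs

For a window $J=[j,t]$ of length $k$, put
$$E_J=\{Z_{j-1}=1,\ Z_i<1\text{ for }j\le i<t\},\qquad\varphi_J(\theta)=\mathbb I(E_J)\,\ell_t(\theta).$$
For fixed $t$ these events partition the sample space, so $\ell=\sum_J\varphi_J$. On $E_J$ every policy orders in period $j$. Hence $\varphi_J$ depends only on the levels in $J$. Also $\mathbb P(E_J)\le(1-\gamma)^{k-1}$. We absorb powers of $k$ into bounds of the form $C\rho^k$.

For $a=(u,v)$ with $j\le u<v\le t+1$, let $U_a=Z_u+\dots+Z_{v-1}$.

- If $v\le t$, call $a$ a *test* and put $\tau_a(\theta)=S_u-s_v$. Its outcome is $\mathbb I(U_a\ge\tau_a(\theta))$.
- If $v=t+1$, call $a$ a *kink* and put $\tau_a(\theta)=S_u$.

On $E_J$, the order after one in period $u$ occurs at the first $v$ for which test $(u,v)$ has outcome 1. The outcomes thus determine the last ordering period $u\le t$, and
$$\ell_t(\theta)=K_t\mathbb I(u=t)+\lambda_t(S_u-U_{(u,t+1)}). \tag{EC.1}$$
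This formula defines a cost for any prescribed vector of outcomes. That cost is at most $k+1$, and is 1-Lipschitz in $S_u$ and in each $Z_i$.

**LEMMA EC.1 (Thin slabs).** *Let Assumptions 1 and 2 hold. Let $B,B'$ be intervals of length at most $r$, each contained in $(-\infty,1)$ if it is used for a kink. For $a\ne a'$,*
$$\mathbb P(E_J,\,U_a\in B)\le C\rho^kr,\qquad\mathbb P(E_J,\,U_a\in B,\,U_{a'}\in B')\le C\rho^kr^2 .$$

*Proof.* Integrate out $Z_t,Z_{t-1},\dots,Z_j$ in this order. Given the earlier sales, a constraint on $U_{(u,v)}$ confines $Z_{v-1}$ to a subinterval of $[0,1)$ of length at most $r$. This contributes a factor of at most $r/\kappa$. Every other $Z_i$ with $j\le i<t$ contributes at most $1-\gamma$.

This proves both bounds unless $a=(u,v)$ and $a'=(u',v)$, say with $u<u'$. In that case, replace the first constraint by its consequence $U_{(u,u')}\in B-B'$. ∎

For $\theta^\circ\in\Theta$ and $r\le2$, define
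$$F_{\theta^\circ,r}=\mathbb I(E_J)\big[r+2\,\mathbb I(|U_a-\tau_a(\theta^\circ)|\le2r\text{ for some test }a)\big].$$
By (EC.1) and Lemma EC.1,
$$|\varphi_J(\theta)-\varphi_J(\theta^\circ)|\le F_{\theta^\circ,r}\ \text{ if }\|\theta-\theta^\circ\|_J\le r,\qquad PF_{\theta^\circ,r}^2\le C_0\rho^kr. \tag{EC.2}$$
In particular, $R$ is continuous and attains its minimum. In the rest of Appendix A the law is regular.

### A.2. A local expansion of the expected cost

**LEMMA EC.2 (Second-order remainders).** *There are functions $\Psi_J$, each depending only on the levels in $J$, such that*
$$R(\theta)-R(\theta^*)=\sum_J\Psi_J(\theta),\qquad|\Psi_J(\theta)|\le C\rho^{|J|}\|\theta-\theta^*\|_J^2 .$$

*Proof.* Fix $J$ and put $r=\|\theta-\theta^*\|_J$. We find a linear form $L_J$ in the levels of $J$, of norm at most $C\rho^k$, such that
$$\Psi_J(\theta):=P\varphi_J(\theta)-P\varphi_J(\theta^*)-L_J(\theta-\theta^*)$$
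obeys the stated bound. Since $\theta^*$ is an interior minimizer, $\sum_JL_J$ then vanishes, which gives the identity. The bound is immediate for $r>\kappa/8$, so assume $r\le\kappa/8$.

*Step 1: a pathwise expansion.* Write $\tau_a^*=\tau_a(\theta^*)$. For a test $a$, let $Y_a$ be $\mathbb I(E_J)$ times the change in (EC.1) under $\theta^*$ when the outcome of $a$ is switched from 0 to 1. The other tests keep their outcomes under $\theta^*$. With $u$ the last ordering period under $\theta^*$, define $\xi$ by
$$
\begin{aligned}
\varphi_J(\theta)-\varphi_J(\theta^*)={}&\mathbb I(E_J)\,\lambda_t'(S_u^*-U_{(u,t+1)})\,(S_u-S_u^*)\\
&+\sum_{\text{tests }a}Y_a\big[\mathbb I(U_a\ge\tau_a(\theta))-\mathbb I(U_a\ge\tau_a^*)\big]+\xi .
\end{aligned}
$$
Consider the slabs $\{|U_a-\tau_a^*|\le2r\}$ for all tests and kinks. Outside all slabs, $\xi=0$. In exactly one slab, $|\xi|\le2r$. In two or more, $|\xi|\le Ck^3$. Lemma EC.1 gives $P|\xi|\le C\rho^kr^2$.

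The first term has an expectation that is linear in $\theta-\theta^*$. It remains to expand $N_a(x)=P[Y_a\mathbb I(U_a\ge x)]$ at $\tau_a^*$. By Lemma EC.1, $N_a$ is $C\rho^k$-Lipschitz.

*Step 2: second differences.* Let $a=(u,v)$ be a test, $|x-\tau_a^*|\le\kappa/2$ and $0<\zeta\le\min(\kappa/4,1/k)$. We claim that
$$|N_a(x)-2N_a(x+\zeta)+N_a(x+2\zeta)|\le C\rho^k\zeta^2. \tag{EC.3}$$
The left side compares the integrals of $Y_a$ over two adjacent slabs of thickness $\zeta$. Translating $Z_{v-1}$ by $\zeta$ maps the first slab onto the second, apart from points where $Z_{v-1}$ is within $\zeta$ of 0 or 1.

If $v=u+1$, there are no such points, because $\tau_a^*\in[\kappa,1-\kappa]$. Otherwise those points satisfy two distinct slab constraints and have probability at most $C\rho^k\zeta^2$. The same bound covers the points at which the translation changes the outcome of another test.

At the remaining points, $Y_a$ changes by at most $2\zeta$. The translation changes the density of $(Z_1,\dots,Z_t)$ by a factor $1+O(k\zeta)$, since at most $k$ of its conditional factors change. The slab itself has probability at most $C\rho^k\zeta$. This proves (EC.3).

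By (EC.3) and continuity, $N_a+C\rho^kx^2$ is convex and $N_a-C\rho^kx^2$ is concave on $|x-\tau_a^*|<\kappa/2$. So $N_a$ has a $C\rho^k$-Lipschitz derivative there, and
$$N_a(\tau_a(\theta))-N_a(\tau_a^*)=N_a'(\tau_a^*)(\tau_a(\theta)-\tau_a^*)+O(\rho^kr^2).$$
Summing over the tests completes the proof. ∎

### A.3. The sampling error

Put $f_{J,\theta}=\varphi_J(\theta)-\varphi_J(\theta^*)$ and define the seminorm
$$\mathcal N(f)=|P_nf-Pf|+\sqrt{\Lambda P_nf^2/n}.$$
We may assume $\varepsilon\le1$, since otherwise Theorems 1 and 2(b) are trivial.

**LEMMA EC.3 (Uniform local error).** *With probability at least $1-\delta/2$, for all $J$ and $\theta\in\Theta$,*
$$\mathcal N(f_{J,\theta})\le C\rho^{|J|}\varepsilon\big(\|\theta-\theta^*\|_J+\varepsilon\big)+\frac{Cm}n\,\mathbb I(|J|\le m).$$

*Proof.* The probability that some sampled season has $m$ consecutive periods without a stock-out is at most $nT(1-\gamma)^m\le\delta/4$. Exclude this event. If $k=|J|>m$, then $f_{J,\theta}$ vanishes on the sample. Since $(1-\gamma)^m\le1/n$,
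$$\mathcal N(f_{J,\theta})\le2(1-\gamma)^{k-1}\le C\rho^kn^{-2/3}\le C\rho^k\varepsilon^2 .$$

Now let $k\le m$, and let $r=2^i\varepsilon\le2$ for an integer $i\ge0$. Consider $\mathcal F=\{f_{J,\theta}:\|\theta-\theta^*\|_J\le r\}$ and put $\sigma^2=C_0\rho^kr$ as in (EC.2).

For $u\le1$, the parameter set is covered by $(3/u^2)^{2k}$ balls of radius $u^2r$ centered in it. By (EC.2), each ball gives a bracket of size at most $2u\sigma$. Hence $\mathcal J\le C\sigma\sqrt k$.

Apply (F2) with $x=\Lambda+i+3$. Bernstein's inequality also gives $P_nF_{\theta^*,r}^2\le2\sigma^2+Cx/n$, except with probability $e^{-x}$. Thus, except with probability $2e^{-x}$,
$$\sup_{\mathcal F}\mathcal N(f)\le C\sigma\sqrt{\frac{k+x}n}+\frac{C(k+x)}n\le C\rho^k\varepsilon r+\frac{Cm}n .$$
The last step uses $\Lambda/n\le\varepsilon^3$, $(1+i)\varepsilon\le r$ and $k+x\le Cm$.

The failure probabilities, summed over $J$ and $i$, are below $\delta/4$. For a given $\theta$, take the smallest such $r$ with $r\ge\|\theta-\theta^*\|_J$. ∎

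### A.4. From window comparisons to every coordinate

In this subsection, $\theta^W$ agrees with a reference policy $\theta^\circ$ on $W$ and with $\theta$ elsewhere.

**LEMMA EC.4 (Localization).** *There is $q=q(\gamma,\kappa)$ with the following property. Let $A\ge1$, $\epsilon>0$ and $\theta,\theta^\circ\in\Theta$. Suppose that $\|\theta^\circ-\theta^*\|\le A\epsilon$ and*
$$R(\theta)-R(\theta^W)\le A\epsilon(\|\theta-\theta^*\|+\epsilon)\qquad\text{whenever }|W|\le q .$$
*Then $\|\theta-\theta^*\|\le CA^2\epsilon$.*

*Proof.* Put $e(W)=\sum_{t\in W}|\theta_t-\theta_t^*|^2$. Let $\theta'$ agree with $\theta$ on $W$ and with $\theta^*$ elsewhere. By (2) and Lemma EC.2,
$$\kappa e(W)\le R(\theta')-R(\theta^*)=R(\theta)-R(\theta^W)+\sum_{J\cap W\ne\emptyset}\big[\Psi_J(\theta')-\Psi_J(\theta)+\Psi_J(\theta^W)\big].$$
If $J\subseteq W$, the first two terms in the bracket cancel and the third is at most $C\rho^{|J|}A^2\epsilon^2$. Otherwise we say that $J$ *straddles* $W$, and the bracket is at most $C\rho^{|J|}(e(J)+A^2\epsilon^2)$. Therefore, for $|W|\le q$,
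$$\kappa e(W)\le C\sum_{J\text{ straddles }W}\rho^{|J|}e(J)+C|W|A^2\epsilon(\|\theta-\theta^*\|+\epsilon). \tag{EC.4}$$

Let $q=3q_0$, with $q_0$ chosen below. Let $W_0$ maximize $e(W)$ over windows of length at most $q_0$, and put $\bar e=e(W_0)$. Then $\|\theta-\theta^*\|\le\sqrt{\bar e}$.

For $0\le i<q_0$, extend $W_0$ by $i$ periods on each side, within $[1,T]$, to obtain $W_i$. Then $e(W_i)\ge\bar e$ and $|W_i|\le q$.

A window $J$ of length $k$ straddles at most $k$ of the $W_i$. All such $J$ lie in one window of length at most $3q_0+2k$, on which $e$ is at most $(3+2k)\bar e$. They cover each period at most $k$ times. Summing (EC.4) over $i$ gives
$$q_0\kappa\bar e\le C\bar e\sum_{k\ge1}k^2(3+2k)\rho^k+Cq_0^2A^2\epsilon(\sqrt{\bar e}+\epsilon).$$
The coefficient of $\bar e$ on the right does not depend on $q_0$, $A$ or $T$. Choose $q_0$ so that it is at most $q_0\kappa/2$. Then $\bar e\le CA^2\epsilon(\sqrt{\bar e}+\epsilon)$, and the claim follows. ∎

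### A.5. Proof of Theorem 1

Work on the event of Lemma EC.3. Let $\|\theta^\circ-\theta^*\|\le C\varepsilon$ and $|W|\le q$. We have
$$\ell(\theta)-\ell(\theta^W)=\sum_{J\cap W\ne\emptyset}(f_{J,\theta}-f_{J,\theta^W}).$$
The weights $\rho^{|J|}$ in this sum total at most $C$, and at most $Cm^2$ of its windows have $|J|\le m$. Since $m^3/n\le C\varepsilon^2$,
$$\mathcal N\big(\ell(\theta)-\ell(\theta^W)\big)\le C\varepsilon(\|\theta-\theta^*\|+\varepsilon)\qquad(\theta\in\Theta). \tag{EC.5}$$

Take $\theta=\tilde\theta$, and let $\theta^\circ$ be $\theta^*$ rounded down to the grid. Stability gives $P_n[\ell(\theta)-\ell(\theta^W)]\le1/n\le\varepsilon^2$. Together with (EC.5), this verifies the hypothesis of Lemma EC.4 with $\epsilon=\varepsilon$ and a constant $A$. ∎

## Appendix B: Proofs of results in Section 4

### B.1. Proof of Theorem 2

*(a)* Condition on the pilot. Fix a window $W$ ending in period $v$, and put $X=X_{\theta^*,W}$. Optimality gives $PX\le0$.

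The two policies incur the same costs before $W$. They also incur the same costs after any stock-out in a period $i\ge v$, because both then order up to the same level.

Let $\bar X$ keep only the cost differences in periods before $v+m$. Then $|\bar X|\le2(|W|+m)$. Moreover, $X=\bar X$ unless periods $v,\dots,v+m-1$ all lie in the season and contain no stock-out. Hence $P\bar X\le2T(1-\gamma)^m\le1/n$.

Except with probability $\delta/4$, we have $X=\bar X$ on all sampled seasons and for all $W$. Apply (F1) to $\bar X$ with $x=\Lambda$, and note that
$$\frac{28(|W|+m)\Lambda}{3(n-1)}+\frac1n\le\frac{10(|W|+m)\Lambda}{n-1}.$$
A union bound over the windows costs at most $2T^2e^{-\Lambda}=\delta/2$. If $m$ is replaced by $T$, then $\bar X=X$ and Assumption 1 is not needed.

*(b)* Intersect the event of Theorem 1 with the event of Lemma EC.3 for the last $n$ seasons. Take $\theta^\circ=\tilde\theta$, $\theta\in\mathcal C$ and $|W|\le q$. Since $\hat\sigma^2_{\theta,W}\le2P_nX_{\theta,W}^2$, (4) and (EC.5) give
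$$PX_{\theta,W}\le2\mathcal N(X_{\theta,W})+C\varepsilon^2\le C\varepsilon(\|\theta-\theta^*\|+\varepsilon).$$
Apply Lemma EC.4. If $m$ is replaced by $T$ in (4), the right side gains a term $CT\Lambda/n$. In that case apply the lemma with $\epsilon=\varepsilon+\sqrt{T\Lambda/n}$. ∎

### B.2. Proof of Theorem 3

*Step 1: the alternatives.* Fix $t<T$ and put $z^*=S_t^*-s_{t+1}^*$. Let $\psi$ equal 1 on $[-2,2]$, vanish outside $[-3,3]$, and be linear in between. Choose a $C$-Lipschitz function $\chi$, supported on $[S_{t+1}^*-3\kappa/4,\ S_{t+1}^*-\kappa/4]$, with
$$\int\chi(z)\,dz=0,\qquad\int z\chi(z)\,dz=1 .$$
For a constant $A$ chosen below and $w>0$, set
$$\eta=Aw\,\mathbb I(Z_{t-1}=1)\,\psi\Big(\frac{Z_t-z^*}w\Big),\qquad g_t=\frac{\eta\,\chi(Z_{t+1})}{p_{t+1}(Z_{t+1}\mid Z_1,\dots,Z_t)},$$
and define $dQ_t=(1+g_t)\,dP$.

This adds $\eta\chi$ to the conditional density of $Z_{t+1}$ and changes no other conditional density. Take $w\le\kappa/16$ small enough that $Aw\sup|\chi|\le\kappa/2$. Then $Q_t$ satisfies Assumptions 1 and 2 as stated. Also $Pg_t^2\le CA^2w^3$ and $\mathbb E[g_t\mid Z_1,\dots,Z_t]=0$.

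*Step 2: the optimum moves.* Let $\theta\in\Theta$ satisfy $\|\theta-\theta^*\|\le w/2$. Obtain $\theta'\in\Theta$ by raising $s_{t+1}$ by $w$. Only windows containing $t+1$ are affected, so Lemma EC.2 gives
$$R(\theta')-R(\theta)\le C_1w^2,$$
where $C_1$ does not depend on $A$.

On $\{Z_{t-1}=1\}$, both policies order up to $S_t$. They then differ only if $x=S_t-Z_t$ lies in $(s_{t+1},s_{t+1}+w]$. This joint event has probability at least $\gamma\kappa w$, and $\eta=Aw$ on it.

On this event, suppose that $Z_{t+1}=z$ lies in the support of $\chi$. Then $x<z<S_{t+1}$. If $t+2\le T$, we also have $S_{t+1}-z\le s_{t+2}$, so both policies order in period $t+2$ and coincide afterwards. Therefore
$$\ell(\theta')-\ell(\theta)=K_{t+1}+h_{t+1}(S_{t+1}-z)-b_{t+1}(z-x).$$
The integral of this expression against $\chi$ is $-(h_{t+1}+b_{t+1})\le-2\kappa$. With $A=C_1/(\gamma\kappa^2)$, we obtain
$$Q_t[\ell(\theta')-\ell(\theta)]\le C_1w^2-2\gamma\kappa^2Aw^2=-C_1w^2. \tag{EC.6}$$
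So no minimizer under $Q_t$ lies within $w/2$ of $\theta^*$.

*Step 3: the alternatives cannot be detected.* The $g_t$ are martingale differences, so $Pg_tg_u=0$ for $t\ne u$. Let $\bar Q=(T-1)^{-1}\sum_tQ_t^{\otimes2n}$. Its chi-square divergence from $P^{\otimes2n}$ is
$$\frac1{(T-1)^2}\sum_t\big[(1+Pg_t^2)^{2n}-1\big]\le\frac{e^{Cnw^3}-1}{T-1}.$$
Take $w=c(\log T/n)^{1/3}$ with $c$ small. This meets the requirements of Step 1 because $\log T\le n$. The divergence is then at most $(T^{1/25}-1)/(T-1)\le1/25$, so the total variation distance is at most $0.1$.

For (a), let $\mathcal E$ be the event that the whole band lies within $w/2$ of $\theta^*$. Step 2 gives $\bar Q(\mathcal E)\le\delta$, so $\mathcal E$ has probability at most $\delta+0.1$ under $P$. If the band contains $\theta^*$ and has width at most $w/2$, then $\mathcal E$ occurs. This proves (a).

For (b), let $\mathcal E=\{\|\hat\theta-\theta^*\|\le w/4\}$. Either $\mathcal E^c$ has probability at least $0.45$ under $P$, or $\mathcal E$ has probability at least $0.45$ under some $Q_t$. On the respective event, the distance to the minimizers is at least $w/4$. ∎

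### B.3. Proof of Theorem 4

By (F3), with probability at least $1-\delta$ the true law $P$ is among those defining $\mathcal C^{\rm ind}$. This gives coverage.

On this event, assume Condition (I), and let $\theta\in\mathcal C^{\rm ind}$ come from a law $Q$. The sales distribution functions of $P$ and $Q$ differ by at most $\epsilon=2\varepsilon_0$. We may assume that $\epsilon$ is below a small constant, so that $Q(Z_t=1)\ge\gamma/2$.

*Values.* Under both laws, $V_{t+1}$ is constant on $(-\infty,0]$. Hence, on $[0,1]$ and up to an additive constant,
$$G_t(y)=\mathbb E[\lambda_t(y-Z_t)+V_{t+1}(y-Z_t)].$$
A stock-out removes the dependence of the second term on $y$. By backward induction, $G_t$ and $G_t^Q$ are therefore $(2/\gamma)$-Lipschitz on $[0,1]$. For $x\le1$ and $t\ge2$, both laws also satisfy
$$V_t(x)=\min\Big\{G_t(x^+),\ K_t+\min_{x^+\le y\le1}G_t(y)\Big\}.$$

Let $o_t$ be the maximum minus the minimum of $G_t^Q-G_t$ on $[0,1]$. The two displays give $o_t\le C\epsilon+(1-\gamma)o_{t+1}$, so $o_t\le C\epsilon$. Condition (I) then gives $|S_t-S_t^*|\le C\sqrt\epsilon$.

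For $t\ge2$, the equations defining the reorder points give $|G_t(s_t)-G_t(s_t^*)|\le2o_t$. If $s_t>S_t^*$, then $s_t\in(S_t^*,S_t]$ and $G_t(s_t)-G_t(S_t^*)\le C\sqrt\epsilon$. This contradicts $K_t\ge\kappa$ for small $\epsilon$. Thus $s_t\le S_t^*$, and Condition (I) gives $|s_t-s_t^*|\le C\epsilon$.

*Derivatives.* For $y\in[0,1)$, the right derivatives satisfy
$$G_t'(y)=(h_t+b_t)\mathbb P(Z_t\le y)-b_t+\mathbb E\big[G_{t+1}'(y-Z_t)\,\mathbb I(y-Z_t\ge s_{t+1}^*)\big], \tag{EC.7}$$
with no last term for $t=T$. The same recursion holds under $Q$, with $s_{t+1}$ in place of $s_{t+1}^*$.

Under $P$, the last term equals $\int_{s_{t+1}^*}^yG_{t+1}'(x)p_t(y-x)\,dx$ for $y>s_{t+1}^*$, and zero otherwise. So $G_t'$ is $C$-Lipschitz on $[0,1)$.

Let $d_t=\sup_{[0,1)}|(G_t^Q)'-G_t'|$, and compare the last terms of the two recursions in three steps:

- Replacing $(G_{t+1}^Q)'$ by $G_{t+1}'$ costs at most $(1-\gamma/2)d_{t+1}$.
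- Replacing $s_{t+1}$ by $s_{t+1}^*$ costs at most $C\epsilon$.
- Replacing $Q$ by $P$ costs at most $C\epsilon$, since the integrand now has total variation at most $C$.

Thus $d_t\le C\epsilon+(1-\gamma/2)d_{t+1}$, so $d_t\le C\epsilon$. Finally, since $S_t$ minimizes $G_t^Q$,
$$\kappa(S_t-S_t^*)^2\le G_t(S_t)-G_t(S_t^*)\le d_t|S_t-S_t^*|.\qquad∎$$

### B.4. Proof of Theorem 5

Constants in this proof may depend on $T$. Let $Q$ be the law $Q_1$ of Sec. B.2, with the same likelihood ratio applied to the demands. Take $A$ large, and then $w=cn^{-1/3}$ with $c$ small.

Only $D_2$ depends on an earlier demand, so $Q$ is Markov. The total variation bound follows from $(1+Pg_1^2)^{2n}-1\le1/25$.

The value functions from period 3 onward are unchanged. Given $D_1=d$,
$$G_2^Q(y\mid d)=G_2(y)+\eta(d)M(y),\qquad M(y)=\int\chi(z)[\lambda_2(y-z)+V_3(y-z)]\,dz .$$
The function $M$ is bounded, because $\int\chi=0$ and $V_3$ is Lipschitz. By (1), $M(y)=b_2$ for $y\le s_2^*+\kappa/4$, and $M(y)=-h_2$ for $|y-S_2^*|\le\kappa/4$. For small $w$, Condition (I) shows that $S_2^*$ still minimizes $G_2^Q(\cdot\mid d)$.

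Put $\alpha(x)=(G_2(s_2^*)-G_2(x))^+$. For $x\le s_2^*+\kappa/4$,
$$
\begin{aligned}
V_2^Q(x\mid d)&=\min\{G_2(x)+b_2\eta(d),\ G_2(s_2^*)-h_2\eta(d)\}\\
&=V_2(x)-h_2\eta(d)+\min\{\alpha(x),(h_2+b_2)\eta(d)\}.
\end{aligned}
$$
Let $|y-S_1^*|\le w/2$. Whenever $\eta(d)\ne0$, we have $|y-d-s_2^*|\le4w$. Hence
$$G_1^Q(y)=G_1(y)+\text{constant}+\mathbb E\min\{\alpha(y-D_1),(h_2+b_2)\eta(D_1)\}. \tag{EC.8}$$

Condition (I) gives $G_2'(s_2^*)\le-\kappa$, and $G_2'$ is Lipschitz by (EC.7). So $\alpha$ is nondecreasing within $4w$ of $s_2^*$, with slope in $[\kappa/2,C]$ on $(s_2^*,s_2^*+w)$.

The event $y-D_1\in(s_2^*,s_2^*+w)$ has probability at least $\kappa w$, and $\eta=Aw$ on it. For $A$ large, the minimum in (EC.8) equals $\alpha(y-D_1)$ on this event. The expectation in (EC.8) therefore has derivative at least $\kappa^2w/2$ almost everywhere.

Since $|G_1'(y)|\le C|y-S_1^*|$, the function $G_1^Q$ is strictly increasing on $|y-S_1^*|<cw$. It has no minimizer there. ∎

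## Appendix C: Proofs of results in Sections 2 and 5

### C.1. Proof of Proposition 1

*(a)* Run a policy $\theta\in\Theta$. Put $a_1=G_1(S_1)-G_1(S_1^*)$ and, for $t\ge2$,
$$a_t=K_t\mathbb I(I_t\le s_t)+G_t(y_t)-V_t(I_t).$$
These terms are nonnegative, and telescoping gives $R(\theta)-R(\theta^*)=\sum_t\mathbb Ea_t$. On $\{Z_{t-1}=1\}$ we have $a_t=G_t(S_t)-G_t(S_t^*)$. Thus $\mathbb Ea_t\ge\gamma\kappa(S_t-S_t^*)^2$.

Let $t\ge2$. If $|S_{t-1}-S_{t-1}^*|>\kappa/2$, then $\mathbb Ea_{t-1}\ge c\ge c(s_t-s_t^*)^2$. Otherwise, given $Z_{t-2}=1$, the stock $I_t$ has density at least $\kappa$ within $\kappa/2$ of $s_t^*$. When it lies in that range and strictly between $s_t$ and $s_t^*$,
$$a_t\ge|G_t(I_t)-G_t(s_t^*)|\ge\kappa|I_t-s_t^*|.$$
Hence $\mathbb Ea_t\ge c(s_t-s_t^*)^2$. Summing over $t$ proves (2).

For the example, multiply the costs by 3, so that $(h,b,K)=(3,1,1/50)$. Then
$$G_t'(y)=4\,\mathbb P(D_t\le y)-1+\tfrac12\big(V_{t+1}(y)-V_{t+1}(y-2)\big).$$
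The last term is at least $-K/2$, because $V_{t+1}(x)\le K+V_{t+1}(x')$ for $x\le x'$. Scarf's theorem supplies the levels. We show by backward induction that
$$S_t^*\in[0.5,0.505],\qquad1\le G_t''\le3\ \text{ a.e. on }[0,1],\qquad S_t^*-s_t^*\in[0.11,0.2]\ \ (t\ge2).$$

This is immediate for $t=T$. If it holds for $t+1$, then $V_{t+1}$ is constant on $(-\infty,0]$ and $|V_{t+1}'|\le2$ on $[0,1]$. So $G_t''=2+V_{t+1}'/2\in[1,3]$ there. Also $G_t'=-1$ on $(-\infty,0)$, $G_t'(0.5)\le0$, and $G_t'>0$ beyond $0.505$. This locates $S_t^*$. The equation $G_t(s_t^*)-G_t(S_t^*)=K$ then locates $s_t^*$.

These bounds and convexity on $[0,1]$ give Condition (I) with constants independent of $T$.

*(b)* Constants here may depend on $T$, the law, the costs and $\theta^*$. Write $R(\theta)=\langle\beta,H(\theta)\rangle$, where $\beta=(K_t,h_t,b_t)_t$ and
$$H(\theta)=\big(\mathbb P(I_t\le s_t),\ \mathbb E(y_t-Z_t)^+,\ \mathbb E(Z_t-y_t)^+\big)_t .$$
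The map $H$ is Lipschitz by Lemma EC.1. The function $v(\beta)=\min_\theta\langle\beta,H(\theta)\rangle$ is concave and Lipschitz.

By Alexandrov's theorem, a finite concave function has a second-order expansion almost everywhere. At such a point $\beta$, there is $A>0$ such that, for all $u$,
$$\langle\beta+u,H(\theta)\rangle\ge v(\beta+u)\ge v(\beta)+\langle u,H(\theta^*)\rangle-A\|u\|_2^2 .$$
Optimizing over $u$ gives $R(\theta)-R(\theta^*)\ge d^2/(4A)$, where $d=\|H(\theta)-H(\theta^*)\|_2$.

It remains to show $|\theta_t-\theta_t^*|\le Cd$, which we do by induction on $t$. Replacing the levels before period $t$ by their optimal values changes $H$ by $O(d)$.

For $t\ge2$, the stock $I_t$ then has density at least $\kappa^2$ on $(0,S_{t-1}^*)$, which contains $s_t^*$. The ordering probability therefore gives $|s_t-s_t^*|\le Cd$.

Next, replacing $s_t$ by $s_t^*$ in the formula for $\mathbb E(y_t-Z_t)^+$ changes it by $O(d)$. Its remaining difference from the optimal value is at least $\kappa^2|S_t^2-(S_t^*)^2|/2$ in absolute value. Since $S_t^*>0$, this gives $|S_t-S_t^*|\le Cd$. ∎

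### C.2. Proof of Corollary 1

Lemma EC.2 gives $R(\theta)-R(\theta^*)\le CT\|\theta-\theta^*\|^2$. The upper bound follows from Theorem 2(b).

For the lower bound, take $w$ from Sec. B.2 and let $\mathcal E=\{\|\hat\theta-\theta^*\|\le w/2\}$. On $\mathcal E^c$, the excess cost under $P$ is at least $\kappa w^2/4$ by (2). On $\mathcal E$, the excess cost under each $Q_t$ is at least $C_1w^2$ by (EC.6). The total variation bound gives $P^{\otimes2n}(\mathcal E^c)+\bar Q(\mathcal E)\ge0.9$, which proves the claim. ∎
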